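\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}[lemma]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Th}{Th}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\pr}{pr}
\newcommand{\kl}[2]{\KL(#1 \lVert #2)}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\QQ}{\mathcal{Q}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\psimp}{\Delta_n^+}

\title{Transport shapes up to homeomorphism and deformation retraction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Data encoded as a positive $m\times n$ stochastic matrix determines a
Kullback-Leibler potential $\psi$ on the probability simplex.
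Carlsson and Carlsson showed that an associated transport map condenses each
super-level set of $\psi$ to a shape of the same homotopy type. We determine the
relation between the two up to homeomorphism. After taking closures, the
super-level set is the product of the shape with a disc, whose dimension is
the corank of an explicit matrix. At the finitely many critical levels, the
same holds once certain discs are pinched to points. For generic data with $m\geq n$
the two closures are therefore homeomorphic at every level.
We also give explicit strong deformation retractions onto the closed shapes, built from the
transport map, which settles a problem raised by those authors. Finally, we show that $\psi$ and its
$c$-conjugate differ by a single homeomorphism of the open simplex.
The methods also yield homeomorphisms for Gaussian kernels, and deformation
retractions for Bregman, R\'enyi and cosine kernels.
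\end{abstract}

\section{Introduction}

One way to assign a shape to noisy data is to take the super-level sets of a
density estimator. In high dimension these sets are too thick to triangulate,
so one would like to replace them with something smaller, and to know
what is lost in doing so. A homotopy equivalence guarantees that homology
survives. It does not distinguish an annulus from a M\"obius band, or a disc
from a tree, and such distinctions matter when the smaller space is meant to be
drawn or meshed. In this paper we show that for the transport shapes of
\cite{CC26}, what is lost is a trivial family of discs.

The construction originates in \cite{CC23}, where E.~Carlsson and J.~Carlsson
applied the Legendre transform to the logarithm of a sum of Gaussians. E.~Carlsson and
DePaul \cite{CD} carried it over to cosine kernels on the sphere. The version in
\cite{CC26} begins with a positive stochastic matrix $Q=(q_{ij})$ of size
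$m\times n$ and coefficients $c_i>0$, and uses the potential
\begin{equation}
\label{eq:psi}
\psi(p)=\log\sum_{i=1}^m c_i\exp(-\kl{p}{q_{i\bullet}}),\qquad
\kl{p}{q}=\sum_{j=1}^n p_j\log(p_j/q_j).
\end{equation}
Theorem 1 of that paper states that $\psi$ is $c$-convex for the cost $c=\KL$,
with a unique transport map $T$, and that the inclusions
\[
T(\PP(a))\subset\QQ(a)\subset\PP(a)
\]
are homotopy equivalences. Here $\PP(a)=\{\psi\geq a\}$, and the shape $\QQ(a)$
is the super-level set of the conjugate function on the image of $T$.
The conclusions of \cite{CC23,CD} are also homotopy equivalences. In a more
general setting, Zhang \cite{Zhang} has shown that Toland duality for
differences of convex functions preserves the homotopy types of sublevel sets,
together with Morse-theoretic data such as critical points and handle structure.

The model for the results on shapes is Edelsbrunner's theorem \cite{Ed} that a
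union of balls deformation retracts onto its alpha shape. The authors of
\cite{CC26} point out that their proof does not supply the corresponding
retraction from $\PP(a)$ to $\QQ(a)$, and that producing one from the transport
map appears difficult, since $T$ neither fixes $\QQ(a)$ nor maps $\PP(a)$ onto it.

Theorem \ref{thm:main} below strengthens their result in two ways. First, it
gives formulas for strong deformation retractions of $\PP(a)$ onto the closures
of both shapes. Closures cannot be avoided, because $\QQ(a)$ itself need not be a
retract. Second, it replaces homotopy equivalence by homeomorphism:
\[
\overline{\PP(a)}\cong\overline{\QQ(a)}\times D^k
\]
for all but finitely many $a$, with an exact description at the remaining
levels. The integer $k$ is read off from the matrix $(\log q_{ij})$, and no
genericity or nondegeneracy is assumed.

To obtain the homeomorphisms, we regard $T(p)-p$ as a vector field and observe
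that it increases both $\psi$ and the transported conjugate function. Comparing
two functions along a flow that increases both is a classical device, used by Wilson
\cite{Wilson} for Lyapunov functions and by Durfee \cite{Durfee} for
neighborhoods of algebraic sets. Here it must accommodate
degenerate critical points, the boundary of the simplex, and the drop in
dimension under $T$.

Section \ref{sec:transport} states Theorem \ref{thm:main} and gives an example
showing that it is sharp. Section \ref{sec:proofs} contains the proof, followed by
the Gaussian analog, Corollary \ref{cor:gauss}. In Section \ref{sec:kernels} we
extend the retraction onto the super-level sets of the conjugate function to a
class of kernels containing those of \cite{CC23,CC26,CD}.

\section{Transport construction}
\label{sec:transport}

We recall the objects of \cite{CC26} and then state the main result. Let
$\Delta_n$ be the closed probability simplex, $n\geq2$, and let $\psimp$ be its
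interior. For a positive vector $x$ write $[x]=x/\sum_jx_j$. Logarithms, powers and
products of vectors are taken entrywise. The transport map is
\begin{equation}
\label{eq:T}
T(p)=\Big[\prod_{i=1}^m q_{i\bullet}^{\,u_i}\Big],\qquad
u=\big[c_i\exp(-\kl{p}{q_{i\bullet}})\big]_{i=1}^m .
\end{equation}
Both $\psi$ and $T$ are continuous on $\Delta_n$, and $T$ has values in
$\psimp$. For $q\in\psimp$ and $p\in\Delta_n$, set
\[
\psi^c(q)=\min_{p'\in\Delta_n}\big(\psi(p')+\kl{p'}{q}\big),\qquad
\rho(p)=\psi(p)+\kl{p}{T(p)} .
\]
The first of these is the $c$-conjugate of $\psi$. The spaces to be compared are
\begin{gather*}
\PP(a)=\{p\in\psimp:\psi(p)\geq a\},\qquad
\CC(a)=\{q\in\psimp:\psi^c(q)\geq a\},\\
\QQ(a)=\{T(p):p\in\psimp,\ \rho(p)\geq a\}.
\end{gather*}
We write $\PP^\circ(a)$ and $\QQ^\circ(a)$ for the sets defined by the strict
inequalities. All closures are taken in $\Delta_n$.

Let $r$ be the rank of the matrix obtained from $(\log q_{ij})$ by centering its
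rows and columns, and put
\[
k=n-1-r .
\]
For generic $Q$ with $m\geq n$ we have $k=0$, while $k$ is large for the
low-rank factorizations used in the experiments of \cite{CC26}.

\begin{defn}
Let $Y$ be a compact space, let $U\subset Y$ be open, and let $D^k$ be the closed
unit ball in $\R^k$. The \emph{thickening} $\Th_k(Y,U)$ is the quotient of
$Y\times D^k$ in which each disc $\{y\}\times D^k$ with $y\notin U$ is collapsed to
a point. It has a projection to $Y$, which is a homeomorphism when $k=0$.
\end{defn}

\begin{thm}
\label{thm:main}
The following hold for every positive stochastic matrix $Q$, all coefficients
$c_i>0$, and every $a\in\R$.
\begin{enumerate}
\item\label{item:retract} In the chain
\[
\overline{T(\PP(a))}\subset\overline{\QQ(a)}\subset\CC(a)\subset\PP(a),
\]
each space is a strong deformation retract of the next, by the maps
\eqref{eq:pi}, \eqref{eq:r1} and \eqref{eq:r3}. The shape $\QQ(a)$ itself is a deformation retract of
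$\PP(a)$ if and only if it is closed.
\item\label{item:homeo} There is a homeomorphism
\[
\overline{\PP(a)}\cong\Th_k\big(\overline{\QQ(a)},\QQ^\circ(a)\big)
\]
under which $T:\overline{\PP(a)}\to\overline{\QQ(a)}$ is homotopic to the projection. Unless $a$ is one of the finitely many
critical values of $\psi$, we also have
$\overline{\PP(a)}\cong\overline{\QQ(a)}\times D^k$.
\item\label{item:iterate} The space $\overline{T^j(\PP(a))}$ is homeomorphic to
$\overline{\QQ(a)}$ for every $j\geq1$.
\item\label{item:diffeo} The set $\QQ^\circ(a)$ is a smooth $r$-manifold, and $\PP^\circ(a)$ is diffeomorphic to
$\QQ^\circ(a)\times\R^k$.
\item\label{item:conj} There is a homeomorphism $\Psi$ of $\psimp$ with
$\psi\circ\Psi=\psi^c$. It carries $\CC(a)$ onto $\PP(a)$ for all $a$ at once.
\end{enumerate}
\end{thm}

A small example shows that the form of items \ref{item:retract} and
\ref{item:homeo} is forced. Take $m=n=2$ and $c_1=c_2=1$, with rows
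$(\frac12+\epsilon,\frac12-\epsilon)$ and $(\frac12-\epsilon,\frac12+\epsilon)$,
so that $k=0$. As $\epsilon\to0$, the function $\psi$ tends uniformly to the
entropy of $p$, while $\rho$ tends uniformly to $\log2$. For $a=\frac12\log2$ and small
$\epsilon>0$, the set $\PP(a)$ is therefore compact, whereas
$\QQ(a)=T(\Delta_2^+)$ is an open interval. So $\QQ(a)$ is neither a retract of
$\PP(a)$ nor homeomorphic to it. Furthermore, $\overline{\QQ(b)}$ is independent
of $b$ near $a$, and $\overline{\PP(b)}$ is not. Thus the homeomorphisms in item
\ref{item:homeo}, unlike the one in item \ref{item:conj}, must depend on the
level. The pinching is also necessary: when $m=1$ and $a=\max\psi$, we have $k=n-1$
but $\PP(a)$ is a point.

\section{Proof of Theorem \ref{thm:main}}
\label{sec:proofs}

We begin with some consequences of convexity, which suffice for item
\ref{item:retract}. The other items use flows, and the necessary lemmas are
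collected in Section \ref{sec:flows}.

\subsection{Convexity properties}

Let $A=\{p\in\R^n:\sum_jp_j=1\}$, with tangent space $A_0=\{v:\sum_jv_j=0\}$. Put
\[
\ell_i=\log q_{i\bullet},\qquad g(p)=\log\sum_ic_i\exp\ip{p}{\ell_i},\qquad
h(p)=\sum_jp_j\log p_j ,
\]
so that $\psi=g-h$ on $\Delta_n$. The weights in \eqref{eq:T} are
$u=[c_i\exp\ip{p}{\ell_i}]_i$. Hence $T$ extends to a real analytic map on all of $A$, with image in
a compact subset of $\psimp$, and $\rho$ extends by the formula
$\rho(p)=g(p)-\ip{p}{\log T(p)}$. For $v\in A_0$ we have
\begin{equation}
\label{eq:dg}
dg_p(v)=\ip{v}{\log T(p)},\qquad
D^2g_p(v,v)=\sum_iu_i\ip{v}{\ell_i}^2-\Big(\sum_iu_i\ip{v}{\ell_i}\Big)^2 .
\end{equation}
The second expression is a variance. So $g$ is convex, as observed in \cite{CC26},
and at every point the kernel of its Hessian is
\[
Z=\{v\in A_0:\ip{v}{\ell_1}=\cdots=\ip{v}{\ell_m}\},\qquad\dim Z=k .
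\]
Let $\Pi\subset A/Z$ be the image of $\Delta_n$. It is a polytope whose interior
is the image of $\psimp$. For a coset $x\in\Pi$, let $\bar\psi(x)$ be the maximum
of $\psi$ on $x\cap\Delta_n$.

\begin{lemma}
\label{lem:fibers}
The fibers of $T$ are the cosets of $Z$, and $\rho$ is constant on them. The
induced map $\Pi\to T(\Delta_n)$ is a homeomorphism, and is a smooth embedding on
$\inte\Pi$. Moreover, $T$ is injective on $T(\Delta_n)$, and $\bar\psi$ is
continuous.
\end{lemma}

\begin{proof}
Translation by $v\in Z$ preserves $u$, and hence $T$. It also preserves $\rho$,
because $g(p+v)-g(p)=\ip{v}{\ell_1}=\ip{v}{\log T(p)}$. If $v\in A_0\setminus Z$,
then by \eqref{eq:dg} the function $s\mapsto\ip{v}{\log T(p+sv)}$ has positive
derivative. So $T$ induces an injective immersion of $A/Z$, and the first two
statements follow since $\Pi$ is compact.

If $q,q'\in T(\Delta_n)$ have the same image, then $v=q-q'$ lies in $Z$. Thus
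$\ip{q-q'}{\log q-\log q'}=\ip{v}{\ell_1}-\ip{v}{\ell_1}=0$, which forces $q=q'$.

Finally, write $\psi(p)=(g(p)-\ip{p}{\ell_1})-\kl{p}{q_{1\bullet}}$. The first term
is constant on cosets. The minimum of $\kl{\cdot}{q_{1\bullet}}$ over
$x\cap\Delta_n$ is a finite, lower semicontinuous, convex function of $x\in\Pi$,
and every such function on a polytope is continuous \cite[Theorem 10.2]{Rock}.
\end{proof}

For $p\in\Delta_n$ and $q\in\psimp$ define
\[
\beta(p,q)=\psi^c(q)-\kl{p}{q}
=\min_{p'\in\Delta_n}\big(g(p')-\ip{p'-p}{\log q}\big)-h(p).
\]
By the first expression, $\beta$ is concave in $p$ and is at most
$\min(\psi(p),\psi^c(q))$. By the second, it is concave in $q$ along the curves
$s\mapsto[q_0^{1-s}q_1^s]$, as the normalizing constant drops out.

The convex function
$\psi+\kl{\cdot}{T(p)}=g-\ip{\cdot}{\log T(p)}$ has a critical point at $p$. This gives
\begin{equation}
\label{eq:contact}
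\psi^c(T(p))=\rho(p),\qquad\beta(p,T(p))=\psi(p)\qquad(p\in\Delta_n),
\end{equation}
which is the $c$-convexity statement of \cite{CC26}. We also have
\begin{equation}
\label{eq:three}
\psi^c\leq\psi\ \text{ on }\psimp,\qquad\psi\leq\rho\ \text{ on }\Delta_n,
\end{equation}
with equality in either case exactly at the fixed points of $T$. Indeed,
$\psi^c(p)=\psi(p)$ means that $p$ minimizes $g-\ip{\cdot}{\log p}$, which by
\eqref{eq:dg} means $T(p)=p$. Since $d\psi_p(v)=\ip{v}{\log T(p)-\log p}$, these
fixed points are the critical points of $\psi$.

Expanding the definitions and using \eqref{eq:contact}, we find for
$p\in\Delta_n$ and $q\in\psimp$ that
\begin{equation}
\label{eq:key}
\begin{split}
\beta(q,T(p))&=g(p)-\ip{p}{\log q}+\ip{q-p}{\log T(p)-\log q}\\
&\geq\psi^c(q)+\ip{q-p}{\log T(p)-\log q}.
\end{split}
\end{equation}
The last inequality in the next lemma is \cite[Lemma 5]{CC26}, extended to the
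closed simplex.

\begin{lemma}
\label{lem:paths}
Let $0\leq s\leq1$. For $p\in\psimp$ we have
\begin{equation}
\label{eq:geom}
\beta\big(p,[p^{1-s}T(p)^s]\big)\geq(1-s)\psi^c(p)+s\psi(p).
\end{equation}
For $p\in\Delta_n$ and $p_s=(1-s)p+sT(p)$ we have
\begin{equation}
\label{eq:lin}
\psi(p_s)\geq(1-s)\psi(p)+s\rho(p),\qquad\rho(p_s)\geq\rho(p).
\end{equation}
\end{lemma}

\begin{proof}
Inequality \eqref{eq:geom} follows from \eqref{eq:contact} and the concavity of
$\beta$ in its second variable. The first part of \eqref{eq:lin} follows from
$\psi(p_s)\geq\beta(p_s,T(p))$ and concavity in the first variable. For the second
part, apply \eqref{eq:key} to $p_s$ and $q=T(p)$. The inner product there is
$(1-s)(dg_{p_s}-dg_p)(q-p)$, which is nonnegative since $g$ is convex. Hence
$\rho(p_s)\geq\beta(q,T(p_s))\geq\psi^c(q)=\rho(p)$.
\end{proof}

Since $p_s\in\psimp$ for $s>0$, it follows from \eqref{eq:lin} that
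\[
\overline{\PP(a)}=\{p\in\Delta_n:\psi(p)\geq a\},\qquad
\overline{\QQ(a)}=T(\Delta_n)\cap\CC(a).
\]
Identifying $T(\Delta_n)$ with $\Pi$ by Lemma \ref{lem:fibers}, we obtain the
following descriptions as subsets of $\Pi$:
\begin{equation}
\label{eq:ident}
\overline{T(\PP(a))}=\{\bar\psi\geq a\},\quad
\overline{\QQ(a)}=\{\rho\geq a\},\quad
\QQ^\circ(a)=\{\rho>a\}\cap\inte\Pi .
\end{equation}

\begin{lemma}
\label{lem:pi}
The formula
\begin{equation}
\label{eq:pi}
\pi(q)=T(p^*),\qquad p^*\in\operatorname*{argmin}_{p\in\Delta_n}\big(\psi(p)+\kl{p}{q}\big)
\end{equation}
defines a continuous retraction $\pi:\psimp\to T(\Delta_n)$, and
$\beta(q,\pi(q))\geq\psi^c(q)$.
\end{lemma}

\begin{proof}
The objective is $g-\ip{\cdot}{\log q}$, so any two minimizers differ by an element
of $Z$, and $\pi$ is well defined. If $q_j\to q$, then every limit point of the
corresponding minimizers is a minimizer for $q$. Since $\Delta_n$ is compact,
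$\pi$ is continuous. If $q=T(p)$ we may take $p^*=p$, so that $\pi(q)=q$. Finally,
optimality gives $\ip{q-p^*}{\log T(p^*)-\log q}\geq0$, and we apply \eqref{eq:key}.
\end{proof}

\subsection{Proof of deformation retraction}

\begin{proof}[Proof of item \ref{item:retract}]
For $p\in\PP(a)$ define
\begin{equation}
\label{eq:r1}
\nu(p)=[p^{1-s}T(p)^s],\qquad s=\frac{\max(a-\psi^c(p),0)}{\psi(p)-\psi^c(p)}\in[0,1],
\end{equation}
with $s=0$ when the denominator vanishes. By \eqref{eq:three} that happens only
when $T(p)=p$, and there every $s\in[0,1]$ gives the same point. So $\nu$ is
continuous. It fixes $\CC(a)$, and \eqref{eq:geom} gives
\[
\psi^c(\nu(p))\geq\beta(p,\nu(p))\geq a .
\]
Thus $\nu(p)\in\CC(a)$, and the concave function $\beta(\cdot,\nu(p))\leq\psi$ is at
least $a$ at both $p$ and $\nu(p)$. Therefore $(1-\lambda)p+\lambda\nu(p)$,
$0\leq\lambda\leq1$, is a strong deformation retraction of $\PP(a)$ onto $\CC(a)$.

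Next, let $q\in\CC(a)$ and $q_\lambda=[q^{1-\lambda}\pi(q)^\lambda]$. Lemma
\ref{lem:pi} and concavity give
$\psi^c(q_\lambda)\geq\beta(q,q_\lambda)\geq\psi^c(q)$. So $q_\lambda$ is a strong
deformation retraction of $\CC(a)$ onto $T(\Delta_n)\cap\CC(a)=\overline{\QQ(a)}$.

The last step is a variant of the retraction of $T^{-1}\QQ(a)$ onto $\PP(a)$ in
\cite{CC26}. Let $S(p+Z)=T(p)+Z$. Using \eqref{eq:ident}, send a point $x\in\Pi$ with
$\rho(x)\geq a$ to
\begin{equation}
\label{eq:r3}
x+\lambda s\,(S(x)-x),\qquad s=\frac{\max(a-\bar\psi(x),0)}{\rho(x)-\bar\psi(x)}\in[0,1],
\end{equation}
with the same convention. The denominator vanishes only where $S(x)=x$, so this is
again continuous in $(x,\lambda)$, and it fixes $\{\bar\psi\geq a\}$. Applying
\eqref{eq:lin} to a maximizer of $\psi$ on $x\cap\Delta_n$ shows that it stays in
$\{\rho\geq a\}$ and ends in $\{\bar\psi\geq a\}$.

If $\QQ(a)$ is closed, we have now retracted $\PP(a)$ onto it. Conversely, a retract
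of $\PP(a)$ is closed in $\PP(a)$, and $\PP(a)$ contains $\overline{\QQ(a)}$.
\end{proof}

\subsection{Comparison of Lyapunov functions}
\label{sec:flows}

Let $W$ be a complete smooth vector field on a finite-dimensional affine space
$X$, with flow $\varphi_t$. By a \emph{Lyapunov function} we mean a continuous
real function that is strictly increasing along every nonconstant orbit.

We will use the \L ojasiewicz inequality \cite{Loj}: if $F$ is real analytic near
$x_*$, then for some $\kappa>0$ and $0<\vartheta<1$ we have
$|dF|\geq\kappa|F-F(x_*)|^\vartheta$ near $x_*$. The length estimate deduced from it
below is standard; see \cite{AMA}.

\begin{lemma}
\label{lem:compare}
Let $F,G$ be Lyapunov functions on $X$ that agree at the zeros of $W$. Suppose that
\begin{enumerate}
\item[(i)] along each orbit, $F$ and $G$ have the same limit as $t\to\infty$, and the
same limit as $t\to-\infty$, infinite limits being allowed;
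\item[(ii)] near each zero of $W$, the function $F$ is real analytic and satisfies
$dF(W)\geq\delta|dF||W|$ for some $\delta>0$.
\end{enumerate}
Then there is a homeomorphism $\Psi$ of $X$ with $F\circ\Psi=G$. It is joined to the
identity by a homotopy $\Psi_\lambda$ in which $\Psi_\lambda(x)$ lies on an orbit
arc with endpoints $x$ and $\Psi(x)$.
\end{lemma}

\begin{proof}
On a nonconstant orbit, $F$ and $G$ are increasing bijections from the time axis
onto the same open interval. Let $\Psi_\lambda(x)$ be the point on the orbit of $x$
at which $F$ equals $(1-\lambda)F(x)+\lambda G(x)$, and let $\Psi_\lambda$ fix the zeros
of $W$. Then $\Psi_0$ is the identity, and $\Psi=\Psi_1$ is a bijection with
$F\circ\Psi=G$. By invariance of domain, it is enough to show that $\Psi_\lambda(x)$ is
continuous in $(x,\lambda)$.

Suppose that $W(x)\neq0$ and $\Psi_\lambda(x)=\varphi_t(x)$. For each $\epsilon>0$ the
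inequalities
\[
F(\varphi_{t-\epsilon}(x))<(1-\lambda)F(x)+\lambda G(x)<F(\varphi_{t+\epsilon}(x))
\]
persist under small changes of $(x,\lambda)$. So $t$ varies continuously.

Now let $x_*$ be a zero, and put $b=F(x_*)=G(x_*)$. Choose a ball $U$ about $x_*$
on which (ii) and the \L ojasiewicz inequality hold. On a nonconstant orbit arc in
$U$ we have
\[
|W|\leq(\delta\kappa)^{-1}|F-b|^{-\vartheta}\,\frac{dF}{dt}
\]
at all times but at most one. If $|F-b|\leq\epsilon$ on the arc, its length is thus at most
$C\epsilon^{1-\vartheta}$, where $C=2/(\delta\kappa(1-\vartheta))$. On the arc from $x$ to
$\Psi_\lambda(x)$ we may take $\epsilon=\max(|F(x)-b|,|G(x)-b|)$, which tends to zero
as $x\to x_*$. For $x$ close to $x_*$, this arc therefore cannot reach
$\partial U$, and its length tends to zero uniformly in $\lambda$.
\end{proof}

The boundary of the simplex will be handled by absorbing it into the Lyapunov
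function. Let $B\subset X$ be compact and convex, let $S:X\to\inte B$ be smooth, and
take
\begin{equation}
\label{eq:field}
W(x)=S(x)-x .
\end{equation}
This field is complete because $S$ is bounded. Call a Lyapunov function on $X$
\emph{exhaustive} if it tends to $-\infty$ along every unbounded backward orbit.

\begin{lemma}
\label{lem:extend}
For the field \eqref{eq:field}, the following hold.
\begin{enumerate}
\item We have $\varphi_t(B)\subset\inte B$ for $t>0$.
\item Along any orbit, each of the two limits of an exhaustive Lyapunov function is $-\infty$ or a value
at a zero of $W$. Two such functions that agree at the zeros satisfy
condition (i) of Lemma \ref{lem:compare}.
\item Let $F$ be a Lyapunov function defined on $B$, and let $a\in\R$. There is an
exhaustive Lyapunov function $F_a$ on $X$ that equals $F-a$ near the zeros of $W$, with
\[
\{F_a\geq0\}=\{x\in B:F(x)\geq a\},\qquad\{F_a>0\}=\{x\in\inte B:F(x)>a\}.
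\]
\end{enumerate}
\end{lemma}

\begin{proof}
Variation of constants gives
\begin{equation}
\label{eq:voc}
\varphi_t(x)=e^{-t}x+\int_0^te^{s-t}S(\varphi_s(x))\,ds .
\end{equation}
For $t>0$ this is a convex combination of $x$ and a point of $\inte B$. That proves
the first statement, and shows that forward orbits are bounded. The values of $S$
on a forward orbit then lie in a compact convex subset of $\inte B$, so every orbit
eventually enters $B$. Applying \eqref{eq:voc} to $\varphi_{-t}(x)$ and letting
$t\to\infty$ shows that a bounded backward orbit is contained in $B$.

The limit set of a bounded half-orbit is nonempty and invariant, and a Lyapunov
function is constant on it. It therefore consists of zeros of $W$, which proves the
second statement.

For the third, let
$\tau(x)=\sup\{t\in\R:\varphi_{-t}(x)\in B\}\in(-\infty,\infty]$ be the time elapsed since the orbit entered $B$.
The set $\{\tau\geq t\}=\varphi_t(B)$ is closed and the set
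$\{\tau>t\}=\varphi_t(\inte B)$ is open, so $\tau$ is continuous. Also
$\tau\circ\varphi_t=\tau+t$, and $\tau(x)=\infty$ exactly when the backward orbit of
$x$ is bounded. Define
\[
F_a(x)=\begin{cases}
\min\big(F(x)-a,\ \tau(x)\big)&\text{if }\tau(x)\geq0,\\
\min\big(F(\varphi_{-\tau(x)}(x))-a,\ 0\big)+\tau(x)&\text{if }\tau(x)\leq0.
\end{cases}
\]
The two formulas agree on $\partial B=\{\tau=0\}$, and each is strictly increasing along
nonconstant orbits. Since $F_a\leq\tau$, the function is exhaustive and has the
stated super-level sets. At a zero of $W$ we have $\tau=\infty$, so $F_a=F-a$ nearby.
\end{proof}

\subsection{Proof of homeomorphism}

We apply these lemmas to the field $W(p)=T(p)-p$ on $A$, with $B=\Delta_n$, and to the
field $\bar W(x)=S(x)-x$ that it induces on $A/Z$, with $B=\Pi$. Both flows will be denoted by
$\varphi_t$.

\begin{lemma}
\label{lem:lyap}
The function $\psi$ is a Lyapunov function for $W$ on $\Delta_n$, and $\rho$ and
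$\bar\psi$ are Lyapunov functions for $\bar W$ on $\Pi$. Both $\psi$ and $\rho$
satisfy condition (ii) of Lemma \ref{lem:compare}. Each zero $x$ of $\bar W$ contains
a zero $p$ of $W$, and $\psi(p)=\bar\psi(x)=\rho(x)$.
\end{lemma}

\begin{proof}
On $\psimp$ we have
\begin{equation}
\label{eq:dpsi}
d\psi(W)=\ip{T(p)-p}{\log T(p)-\log p}=\kl{p}{T(p)}+\kl{T(p)}{p}.
\end{equation}
The middle expression is at least $|W|^2$, and $|d\psi|$ is locally bounded by a multiple of
$|W|$. This proves the claims about $\psi$, since orbits leave $\partial\Delta_n$
immediately.

Differentiating $\sum_jT(p)_j=1$ gives $\ip{T(p)}{d(\log T)_p(v)}=0$. Hence, by
\eqref{eq:dg},
\[
d\rho_p(v)=-\ip{p}{d(\log T)_p(v)}=\ip{W(p)}{d(\log T)_p(v)}=D^2g_p(W(p),v).
\]
In other words, $\bar W$ is the gradient of $\rho$ for the Riemannian metric $D^2g$ on
$A/Z$. This proves the claims about $\rho$.

If $\bar W(x)\neq0$ and $p$ maximizes $\psi$ on $x\cap\Delta_n$, then
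$\bar\psi(\varphi_t(x))\geq\psi(\varphi_t(p))>\bar\psi(x)$ for $t>0$. If
$\bar W(x)=0$, then the common value $p$ of $T$ on $x$ belongs to $x$. So $T(p)=p$, and the
equalities follow from \eqref{eq:three}.
\end{proof}

The next lemma separates the directions collapsed by $T$ from the rest of the flow.
The formula is the Lyapunov--Perron formula for an invariant graph. We write
$\pr:\R^n\to Z$ for the orthogonal projection.

\begin{lemma}
\label{lem:split}
There is a continuous map $z:A\to Z$ with $z\circ\varphi_t=e^{-t}z$, such that
$p\mapsto(p+Z,z(p))$ is a homeomorphism $A\to(A/Z)\times Z$.
\end{lemma}

\begin{proof}
Set
\[
z(p)=\pr\Big(p-\int_{-\infty}^0e^{s}\,T(\varphi_s(p))\,ds\Big).
\]
This is continuous because $T$ is bounded, and \eqref{eq:voc} gives
$z\circ\varphi_t=e^{-t}z$. The integral depends only on $p+Z$. So $z(p+v)=z(p)+v$
for $v\in Z$, which implies the last statement.
\end{proof}

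With these in hand, we turn to the remaining items of Theorem \ref{thm:main}.

\begin{proof}[Proof of item \ref{item:homeo}]
Let $\psi_a$ on $A$ and $\rho_a$ on $A/Z$ be the functions supplied by Lemma
\ref{lem:extend}. In the coordinates $(x,z)$ of Lemma \ref{lem:split}, put
\[
G(x,z)=\rho_a(x)-|z|^2 .
\]
A nonconstant orbit in $A$ has either nonconstant $x$ or nonzero $z$, so $G$ is a Lyapunov
function. An unbounded backward orbit has either unbounded $x$ or nonzero $z$, so $G$ is
exhaustive. At a zero of $W$ we have $z=0$, and so $G=\rho-a=\psi_a$. Lemma
\ref{lem:compare} now gives a homeomorphism $\Psi$ of $A$ with $\psi_a\circ\Psi=G$.
It carries
\[
N=\{(x,z):|z|^2\leq\rho_a(x)\}
\]
onto $\{\psi_a\geq0\}=\overline{\PP(a)}$.

By \eqref{eq:ident}, we have $\{\rho_a\geq0\}=\overline{\QQ(a)}$ and
$\{\rho_a>0\}=\QQ^\circ(a)$. The map $(x,w)\mapsto(x,\sqrt{\rho_a(x)}\,w)$ is a continuous
surjection from the compact space $\overline{\QQ(a)}\times D^k$ onto $N$. It
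identifies $N$ with the thickening, and $T|_N$ with the projection. For $p\in N$, the
function $\rho_a$ is nonnegative on the cosets of both $p$ and $\Psi(p)$, and hence on the orbit arc
between them. Thus $T\circ\Psi_\lambda$ is a homotopy of maps
$N\to\overline{\QQ(a)}$ from the projection to $T\circ\Psi$.

The critical set of $\psi$ is compact, being the fixed set of $T$. By the
\L ojasiewicz inequality $\psi$ is locally constant on it, so there are finitely many
critical values. If $a$ is not one of them, then by Lemma \ref{lem:lyap} there is an
$\epsilon>0$ such that $L=\{0\leq\rho_a\leq\epsilon\}$ contains no zero of $\bar W$.
By Lemma \ref{lem:extend}, the limits of $\rho_a$ along any orbit lie outside
$[0,\epsilon]$, so an orbit that meets $L$ crosses it. The crossing times are
continuous, as in the proof of Lemma \ref{lem:compare}. Hence
$L\cong\Sigma\times[0,\epsilon]$, where $\Sigma=\{\rho_a=0\}$ and the second coordinate is $\rho_a$.

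The part of $N$ over $L$ is the product of $\Sigma$ with the cap
$\{(s,z):|z|^2\leq s\leq\epsilon\}$. Rescaling along rays from $(\epsilon,0)$ maps this cap
homeomorphically onto the cylinder $[0,\epsilon]\times\{|z|^2\leq\epsilon\}$, and fixes the face $s=\epsilon$. Therefore
\[
N\cong\big\{(x,z):\rho_a(x)\geq0,\ |z|^2\leq\max(\rho_a(x),\epsilon)\big\}
\cong\overline{\QQ(a)}\times D^k.\qedhere
\]
\end{proof}

\begin{proof}[Proof of item \ref{item:iterate}]
By Lemmas \ref{lem:extend} and \ref{lem:lyap}, we may apply Lemma \ref{lem:compare} on
$A/Z$ with $F=\rho_a$ and $G=\bar\psi_a$. In view of \eqref{eq:ident}, this proves the
case $j=1$. The other cases follow because
$\overline{T^j(\PP(a))}=T^j(\overline{\PP(a)})$, and $T$ is injective on the compact
set $T(\Delta_n)$.
\end{proof}

\begin{proof}[Proof of item \ref{item:diffeo}]
The set $\QQ^\circ(a)$ is a smooth $r$-manifold by Lemma \ref{lem:fibers} and
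\eqref{eq:ident}. Let $\mathcal R=\{p\in\psimp:\rho(p)>a\}$. We will show that both spaces in the statement are
diffeomorphic to $\mathcal R$.

Consider the mixed coordinates $p\mapsto(p+Z,\pr\log p)$ of exponential family
theory \cite{BN}. Given $x\in\inte\Pi$ and $w\in Z$, the strictly convex function
$h-\ip{\cdot}{w}$ has a unique minimum on $x\cap\Delta_n$. This minimum lies in $\psimp$, because
the derivative of $h$ from a boundary point towards an interior point is $-\infty$. So the
coordinates give a bijection $\psimp\to\inte\Pi\times Z$. It is a local diffeomorphism
since $D^2h$ is positive definite, and therefore $\mathcal R\cong\QQ^\circ(a)\times\R^k$.

A forward orbit starting at $p\in\mathcal R$ stays in $\mathcal R$. By \eqref{eq:dpsi} we have
$d\psi(W)\geq\rho-\psi$, which is at least $\rho(p)-a>0$ for as long as $\psi\leq a$. So the
orbit enters $\PP^\circ(a)\subset\mathcal R$. Multiply $W$ by a positive smooth function to obtain a
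complete field $W'$ on $\mathcal R$, with flow $\varphi'$, and define
\[
\Theta:\PP^\circ(a)\to\mathcal R,\qquad\Theta(p)=\varphi'_{b(p)}(p),\qquad b=-1/(\psi-a).
\]
Zeros of $W'$ lie in $\PP^\circ(a)$ and are fixed. On any other orbit, the times spent
in $\PP^\circ(a)$ form an interval $(t_0,\infty)$, on which $t+b$ increases strictly to
$+\infty$. As $t\to t_0$ it tends to $-\infty$, because either $t_0=-\infty$ or
$\psi\to a$. Thus $\Theta$ is a bijection. Its differential is
$v\mapsto d\varphi'_{b(p)}(v+db(v)W')$, which is invertible since $db(W')\geq0$.
\end{proof}

\begin{proof}[Proof of item \ref{item:conj}]
Here we use a different flow. Identify $\psimp$ with $X=\R^n/\langle\mathbf 1\rangle$ by
$p\mapsto\log p$, and let $V=\log T(p)-\log p$. This field is complete since $\log T$ is
bounded. In the original coordinates it reads $\dot p_j=p_j(V_j-\ip{p}{V})$, so it is
the gradient of $\psi$ for the Fisher metric $\sum_jdp_j^2/p_j$. Hence $\psi$ is a
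Lyapunov function satisfying (ii), and it agrees with $\psi^c$ at the zeros of $V$.

The function $\psi^c$ is Lipschitz on $X$, being a minimum of uniformly Lipschitz
functions. The curve $s\mapsto[p^{1-s}T(p)^s]$ is tangent to the flow at $p$. So
\eqref{eq:geom} and \eqref{eq:three} give
\[
\frac{d}{dt}\psi^c\geq\psi-\psi^c>0
\]
almost everywhere along a nonconstant orbit, and $\psi^c$ is a Lyapunov function.
Both functions take values in $[\min_{\Delta_n}\psi,\max_{\Delta_n}\psi]$, so the same inequality shows that
$\int_{-\infty}^\infty(\psi-\psi^c)\,dt$ is finite. Their limits must then agree at both
ends of the orbit, and Lemma \ref{lem:compare} applies with $F=\psi$ and $G=\psi^c$.
\end{proof}

\subsection{The Gaussian case}

The same lemmas upgrade the homotopy equivalence of \cite{CC23}. After rescaling
$\R^d$, we may write a Gaussian potential and its conjugate as
\[
\phi(x)=\log\sum_ic_ie^{-|x-x_i|^2/2},\qquad
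\phi^c(y)=\inf_x\big(\phi(x)+|x-y|^2/2\big).
\]
We assume that the $x_i$ affinely span $\R^d$. In general, a component $z$ normal to
their span only adds the term $-|z|^2/2$ to $\phi$.

\begin{cor}
\label{cor:gauss}
For every $a\in\R$, there is a homeomorphism of $\R^d$ carrying $\{\phi^c\geq a\}$ onto
$\{\phi\geq a\}$.
\end{cor}

\begin{proof}
Let $B$ be the convex hull of the $x_i$. The function $g=\phi+|x|^2/2$ has positive
definite Hessian, and differs from $\max_i\ip{x}{x_i}$ by a bounded amount. Hence
$S=\nabla g$ is a diffeomorphism onto $\inte B$, and the Legendre transform $g^*$ is
finite exactly on $B$. As in Lemma \ref{lem:fibers}, it follows that
$\phi^c=|y|^2/2-g^*$ is continuous on $B$. It is $-\infty$ elsewhere.

The field \eqref{eq:field} is now $W=\nabla\phi$, so $\phi-a$ is an exhaustive Lyapunov function
satisfying (ii). At $y=S(x)$ we have $\nabla\phi^c(y)=y-x$, and so
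\[
d\phi^c_y(W)=\ip{y-x}{S(y)-S(x)} .
\]
This is positive unless $y=x$, which happens exactly when $W(y)=0$, and in that case
$\phi^c(y)=\phi(y)$. Thus $\phi^c$ is a Lyapunov function on $B$. Apply Lemma
\ref{lem:compare} to $F=\phi-a$ and the function $G=(\phi^c)_a$ of Lemma \ref{lem:extend}.
\end{proof}

\section{Other kernels}
\label{sec:kernels}

The retraction onto $\CC(a)$ uses little beyond the convexity of the set of centers
$q$ with $\beta(p,q)\geq a$. This property holds for many other kernels.

Let $M$ be a smooth manifold, and let $K:M\times M\to[0,1]$ be a $C^1$ function with
$K(x,x)=1$ that is smooth where it is positive. Put $c=-\log K$. We assume the following
for each $x\in M$.
\begin{enumerate}
\item[(a)] The map $y\mapsto-d_xc(x,y)$ is a diffeomorphism from $\{y:K(x,y)>0\}$ onto a
convex open set $\Omega_x\subset T_x^*M$. We denote its inverse by $e_x$, so that $e_x(0)=x$.
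\item[(b)] For each $x'\in M$, the ratio $R_{x,x'}(\xi)=K(x',e_x(\xi))/K(x,e_x(\xi))$ is
convex on $\Omega_x$.
\end{enumerate}
Convexity of $\log R_{x,x'}$ is the nonnegative cross-curvature condition used by Figalli, Kim
and McCann \cite{FKM}. The weaker condition (b) is a case of the convexity hypothesis of
McCann and Zhang \cite{MZ}, and the use of Jensen's inequality below follows those papers.

\begin{thm}
\label{thm:kernels}
Assume (a) and (b). Let $f=\sum_ic_iK(\cdot,y_i)$ be a finite sum with $c_i>0$, and put
$\psi=\log f$ and $\psi^c(y)=\inf\{\psi(x)+c(x,y):K(x,y)>0\}$. Then for every $a\in\R$, the set
$\{\psi^c\geq a\}$ is a strong deformation retract of $\{\psi\geq a\}$.
\end{thm}

\begin{proof}
The set $\{\psi^c\geq a\}=\{y:e^aK(\cdot,y)\leq f\}$ is closed and is contained in
$\{\psi\geq a\}$. Fix $x$ with $\psi(x)\geq a$. A term of $f$ that vanishes at $x$ has zero
differential there. So $d\psi(x)$ is the average of the remaining covectors
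$-d_xc(x,y_i)$ with weights $c_iK(x,y_i)/f(x)$. It lies in $\Omega_x$, and Jensen's inequality gives
\begin{equation}
\label{eq:jensen}
R_{x,x'}(d\psi(x))\leq f(x')/f(x)\qquad\text{for all }x' .
\end{equation}
Define
\[
\Gamma(x)=\{\xi\in\Omega_x:R_{x,x'}(\xi)\leq e^{-a}f(x')\text{ for all }x'\}.
\]
This set is convex and contains $d\psi(x)$. In terms of $y=e_x(\xi)$, its defining condition is
$\psi^c(y)-c(x,y)\geq a$.

We claim that $\Gamma$ is lower semicontinuous on $\{\psi\geq a\}$. Let
$\xi\in\Gamma(x)$. If $\psi(x)=a$, the defining inequality is an equality at $x'=x$.
Differentiating in $x'$ gives $\xi=d\psi(x)$, and $d\psi$ is a continuous section of
$\Gamma$. If $\psi(x)>a$, put $y=e_x((1-\epsilon)\xi+\epsilon\,d\psi(x))$ with
$0<\epsilon<1$. By (b) and \eqref{eq:jensen}, we have $\psi^c(y)-c(x,y)>a$. Hence
$-d_xc(\tilde x,y)\in\Gamma(\tilde x)$ for all $\tilde x$ near $x$. Since $\epsilon$ is
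arbitrarily small, the claim follows.

On the closed set $\{\psi^c\geq a\}$ we have $0\in\Gamma(x)$, and replacing $\Gamma(x)$ by
$\{0\}$ there preserves lower semicontinuity. By a theorem of Michael
\cite[Theorem $3.1'''$]{Michael}, a lower semicontinuous map from a metrizable space to the nonempty
convex subsets of $\R^N$, closed or not, has a continuous selection. Embedding
$T^*M$ in a trivial vector bundle, we obtain a continuous section $\xi(x)\in\Gamma(x)$ that vanishes on
$\{\psi^c\geq a\}$.

Let $x_s=e_x(s\xi(x))$ for $0\leq s\leq1$. This is continuous in $(x,s)$ by (a) and the inverse
function theorem. It fixes $\{\psi^c\geq a\}$, and $\psi^c(x_1)\geq a+c(x,x_1)\geq a$.
Condition (b) with $x'=x_s$ gives
\[
1\leq\frac1{K(x,x_s)}\leq(1-s)K(x_s,x)+s\,\frac{K(x_s,x_1)}{K(x,x_1)} .
\]
As $K\leq1$, this forces $K(x_s,x_1)\geq K(x,x_1)$. Therefore
$\psi(x_s)\geq\psi^c(x_1)-c(x_s,x_1)\geq a$, and $x_s$ is the required deformation.
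\end{proof}

Conditions (a) and (b) can be read off from the following formulas.

\smallskip\noindent\textbf{Bregman divergences.}
Let $c$ be the Bregman divergence of a smooth function $h$ on a convex open set, where
$D^2h>0$ and $\nabla h$ has convex image. Then $\xi=\nabla h(y)-\nabla h(x)$, and
$R_{x,x'}$ is a positive multiple of $\exp\ip{x'-x}{\xi}$. This includes the kernels of
\cite{CC23,CC26}.

\smallskip\noindent\textbf{Cosine kernels.}
For $K=\max(\ip{x}{y},0)^t$ on the sphere with $t>1$, we have $\xi=t(y/\ip{x}{y}-x)$ and
$R_{x,x'}=\max(\ip{x'}{x+\xi/t},0)^t$. So the spherical shapes of \cite{CD} are strong
deformation retracts of the super-level sets. The same formulas with absolute values apply to $|\ip{x}{y}|^t$ on real
projective space, and in particular on $SO(3)$.

\smallskip\noindent\textbf{R\'enyi divergences.}
Let $c(p,q)=\frac1{\alpha-1}\log\sum_jp_j^\alpha q_j^{1-\alpha}$ on $\psimp$, with
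$\alpha>0$ and $\alpha\neq1$, and put $w=[p^\alpha q^{1-\alpha}]$. Then
$\xi=\frac{\alpha}{1-\alpha}(w_j/p_j)_j$ modulo $\mathbf 1$ is an injective affine function of $w\in\psimp$, and
\[
R_{p,p'}=\Big(\sum_jw_j(p_j'/p_j)^\alpha\Big)^{1/(1-\alpha)} .
\]
This is convex because the exponent is either negative or greater than one.

\end{document}
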